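\documentclass[reqno,12pt]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{microtype,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{openquestion}[theorem]{Open Question}
\newtheorem*{mainquestion}{Main Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}[theorem]{Example}
\newenvironment{claimproof}{\begin{proof}[Proof (claim)]}{\end{proof}}

\newcommand{\struct}[1]{\mathfrak{#1}}
\newcommand{\sA}{\struct{A}}
\newcommand{\sB}{\struct{B}}
\newcommand{\sS}{\struct{S}}
\newcommand{\sT}{\struct{T}}
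\newcommand{\sX}{\struct{X}}
\newcommand{\sY}{\struct{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\PCSP}{PCSP}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Ex}{Ex}
\DeclareMathOperator{\dom}{dom}
\newcommand{\pw}[1]{{#1}^{\langle d\rangle}}

\begin{document}

\title[Finite promise CSPs and large counting width]{Large Counting Width in the
Bodirsky--Pinsker Scope Yields Finite Promise CSPs Outside Counting Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite-domain Constraint Satisfaction Problem (CSP) is inexpressible in
fixed-point logic with counting (FPC) precisely when its template pp-constructs
linear equations over a non-trivial finite Abelian group. This fails for reducts
of finitely bounded homogeneous structures, the scope of the Bodirsky--Pinsker
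conjecture. Pinsker, Rydval, Sch\"obi, Spiess, and Winkler asked whether every
template in this scope whose CSP is inexpressible in FPC pp-constructs at least a
finite-domain Promise CSP that is inexpressible in FPC.

We answer this positively for all templates in the scope whose CSP has counting
width not in $O(n^{3/4}\log n)$. This includes linear counting width, which for
finite templates is equivalent to inexpressibility. The answer is also positive
whenever linear equations modulo a prime reduce to the CSP by an
FPC-interpretation. The unrestricted question remains open.

The proof has two parts. First, two $n$-element structures of bounded arity that
cannot be distinguished with $c\,n^{3/4}\log n$ variables in counting logic, for a
suitable constant $c$, are related by a generalized Cai--F\"urer--Immerman twist.
Second, a single twist of constant order between a satisfiable and an
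unsatisfiable instance can be amplified to an FPC lower bound for a fixed finite
Promise CSP.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Finite-domain CSPs and counting logic}
For a structure $\sA$ with a finite relational signature, called the
\emph{template}, $\CSP(\sA)$ is the problem of deciding whether a given finite
structure has a homomorphism to $\sA$. A standard source of unconditional lower
bounds for such problems is \emph{fixed-point logic with counting} (FPC).

These lower bounds come from pebble games. Write $\sX\equiv_k\sY$ if $\sX$ and
$\sY$ cannot be distinguished in counting logic with $k$ variables. Call
$(\sX,\sY)$ a \emph{fooling pair} for $\sA$ if both structures are finite,
$\sX\to\sA$, and $\sY\not\to\sA$. The \emph{counting width}~\cite{DW} of
$\CSP(\sA)$ is the function sending $n$ to the least $k$ such that no fooling pair
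of structures with at most $n$ elements satisfies $\sX\equiv_k\sY$. It is always
$O(n)$, and it is bounded if $\CSP(\sA)$ is expressible in FPC.

For finite templates the picture is complete. Either $\CSP(\sA)$ is solved by
local consistency, and hence expressible in FPC, or $\sA$ pp-constructs linear
equations over a non-trivial finite Abelian group, and $\CSP(\sA)$ is
inexpressible~\cite{ABD,BK,LZ}. In the second case the counting width is
linear~\cite{DW}.

\subsection{Infinite templates and Promise CSPs}
Bodirsky and Pinsker conjectured that the complexity dichotomy for finite
templates extends to reducts of finitely bounded homogeneous
structures~\cite{BPP}. The description of FPC above does not extend to them.

\begin{example}\label{ex:temporal}
Let $R$ consist of the triples of rationals whose minimum is attained exactly
twice. Bodirsky and Rydval~\cite{BR} proved that $\CSP(\mathbb Q;R)$ is
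inexpressible in FPC, although every finite-domain CSP pp-constructed by
$(\mathbb Q;R)$ is expressible.
\end{example}

A finite explanation reappears if one allows promises. For structures
$\sS_1\to\sS_2$, the \emph{Promise CSP} $\PCSP(\sS_1,\sS_2)$ is the problem of
separating the instances that map to $\sS_1$ from those that do not map to
$\sS_2$. The template of Example~\ref{ex:temporal} pp-constructs a finite-domain
PCSP inexpressible in FPC~\cite{Mottet,PRSSW}. Pinsker, Rydval, Sch\"obi, Spiess,
and Winkler found the same behaviour in a phylogeny CSP and asked whether it is
universal~\cite[Sect.~5.3]{PRSSW}.

\begin{mainquestion}
Suppose that $\sA$ is a reduct of a finitely bounded homogeneous structure and
that $\CSP(\sA)$ is inexpressible in FPC. Must $\sA$ pp-construct a finite-domain
PCSP that is inexpressible in FPC?
\end{mainquestion}

The difficulty is one of compactness. A lower bound provides fooling pairs with
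$\sX_k\equiv_k\sY_k$ for all $k$, but the images of the $\sX_k$ in $\sA$ may have
to grow with $k$. A finite PCSP only sees a bounded part of $\sA$.

\subsection{Contributions}
Our main result answers the Main Question whenever the counting width is large.

\begin{theorem}\label{thm:main}
Let $\sA$ be a reduct of a countable finitely bounded homogeneous structure. Then
at least one of the following holds:
\begin{enumerate}
\item $\CSP(\sA)$ has counting width $O(n^{3/4}\log n)$;
\item $\sA$ pp-constructs a finite-domain PCSP that is inexpressible in FPC.
\end{enumerate}
\end{theorem}

In particular, linear counting width always yields such a PCSP. The theorem makes
no assumption on the shape of the fooling pairs or on the polymorphisms of $\sA$.
Nor does it need a Ramsey expansion, which need not exist in this
scope~\cite{BHK}. It falls short of a full answer, and
Section~\ref{sec:conclusion} says what is left.

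The two halves of the proof meet in the following abstraction of the construction
of Cai, F\"urer, and Immerman~\cite{CFI}.

\begin{definition}\label{def:twist}
Let the finite structures $\sX$ and $\sY$ be partitioned into non-empty
\emph{fibres} $(X_v)_{v\in V}$ and $(Y_v)_{v\in V}$. For $U\subseteq V$, put
$X_U\coloneqq\bigcup_{v\in U}X_v$ and $Y_U\coloneqq\bigcup_{v\in U}Y_v$. A
\emph{local isomorphism over $U$} is an isomorphism between the substructures on
$X_U$ and $Y_U$ that maps $X_v$ onto $Y_v$ for each $v\in U$.

A \emph{twist of order $k$} between $\sX$ and $\sY$ consists of such partitions
and a non-empty set $\cF$ of local isomorphisms over sets of at most $k$ indices,
such that
\begin{itemize}
\item $\cF$ is closed under restriction to smaller index sets;
\item for every $v\in V$, every member of $\cF$ over a set $U$ with $|U|<k$
extends to a member over $U\cup\{v\}$.
\end{itemize}
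\end{definition}

A twist is thus a winning strategy in a pebble game in which each pebble covers an
entire fibre. The fibres may be large, and their symmetry groups need not be
Abelian.

\subsubsection{Wide pairs are twisted}
A twist of order $k$ implies $\sX\equiv_k\sY$. Our first ingredient is a converse
for large numbers of variables. It does not mention CSPs: it says that in this
range, twisting is the only way to fool counting logic.

\begin{theorem}\label{thm:structure}
For all $r,k\geq1$ there is a constant $c$ with the following property. Let $\sX$
and $\sY$ be structures with $n\geq2$ elements and relations of arity at most $r$.
If $\sX\equiv_K\sY$ for some $K\geq c\,n^{3/4}\log n$, then there is a twist of
order $k$ between $\sX$ and $\sY$.
\end{theorem}

\subsubsection{One twist is enough}
Our second ingredient deals with compactness. It starts from a single twisted
fooling pair of constant order, and raises the order without enlarging the image
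in the template.

\begin{theorem}\label{thm:twist}
Let $\sA$ be a reduct of a countable finitely bounded homogeneous structure $\sB$.
Let $d\geq3$ be such that the bounds of $\sB$ have at most $d$ elements and its
relations have arity less than $d$. If some fooling pair for $\sA$ admits a twist
of order $4d$, then $\sA$ pp-constructs a finite-domain PCSP that is inexpressible
in FPC.
\end{theorem}

This also covers the usual ways of proving inexpressibility, however slowly the
resulting bound on the counting width grows. An \emph{$m$-bounded colouring} of a
structure is an expansion by unary relations that partition it into sets of size
at most $m$.

\begin{corollary}\label{cor:usual}
Let $\sA$ and $d$ be as in Theorem~\ref{thm:twist}. Each of the following implies
that $\sA$ pp-constructs a finite-domain PCSP that is inexpressible in FPC.
\begin{enumerate}
\item\label{it:colour} For some $m$, the two members of some fooling pair for
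$\sA$ have $m$-bounded colourings that are $\equiv_{4dm}$-equivalent.
\item\label{it:red} For some prime $p$, solvability of three-variable linear
equations modulo $p$ reduces to $\CSP(\sA)$ by an FPC-interpretation.
\end{enumerate}
\end{corollary}

The reduction in item~\ref{it:red} may use negation and counting. It therefore
need not preserve homomorphisms, and the satisfiable instances it produces need
not have bounded images in $\sA$.

\subsection{Related work}
Earlier positive results on the Main Question concern particular families of
templates. They cover the first-order reducts of $(\mathbb Q;<)$ and one phylogeny
template~\cite{BR,Mottet,PRSSW}. The classification of Bodirsky and
Grzywaczyk~\cite{BG} adds the finite-on-top-of-temporal templates. The general
transfer in~\cite{PRSSW} requires fooling pairs for all $k$ whose satisfiable
members already map to one finite substructure. We use essentially the same PCSP
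templates as~\cite{Mottet,PRSSW}; their right-hand side comes from the orbit
reduction of Bodirsky and Mottet~\cite{BM}.

The proof of Theorem~\ref{thm:structure} begins by fixing elements for as long as
this lowers a potential quickly. This idea is familiar from upper bounds on the
number of variables needed to identify a graph~\cite{PVV,KN,SS}. The alternative
between splitting a class and finding interchangeable elements in it also
underlies Babai's Design Lemma~\cite{Babai}. The correspondence between
isomorphisms of coloured graphs and coset constraints appears in work of Berkholz
and Grohe~\cite{BerGro}.

The tool behind Theorem~\ref{thm:twist} is the partite construction of
Ne\v{s}et\v{r}il and R\"odl~\cite{NR}. Iterating it to improve the local structure
of a Ramsey witness is also a known idea; see Hubi\v{c}ka and
Ne\v{s}et\v{r}il~\cite{HN}. What we need to carry through the construction is a
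strategy for a game of unbounded length. Related in spirit are Barto's collapse of
the width hierarchy for finite CSPs~\cite{Barto} and the width lower bounds for
PCSPs of Atserias and Dalmau~\cite{AD}.

\subsection{Organization of this paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:structure} proves
Theorem~\ref{thm:structure}. Section~\ref{sec:amplify}, which can be read
independently, contains the partite construction. Section~\ref{sec:pcsp} derives
Theorem~\ref{thm:twist}, Theorem~\ref{thm:main}, and Corollary~\ref{cor:usual}.
Section~\ref{sec:conclusion} discusses the hypotheses and the remaining cases.

\section{Preliminaries}\label{sec:prelim}

We write $[n]$ for $\{1,\dots,n\}$, and logarithms are to base $2$. For a
$j$-tuple $\bar x$ and a map $\iota\colon[i]\to[j]$, we put
$\bar x\circ\iota\coloneqq(x_{\iota(1)},\dots,x_{\iota(i)})$.

\subsection{Relational structures}
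All signatures are finite and relational, and $\sX\to\sA$ means that there is a
homomorphism from $\sX$ to $\sA$. A \emph{reduct} is obtained by dropping
relations. A structure $\sB$ is \emph{homogeneous} if all isomorphisms between its
finite substructures extend to automorphisms. In that case $\Aut(\sB)$ has
finitely many orbits on $d$-tuples for every $d$. It is \emph{finitely bounded} if
there are finitely many finite structures, the \emph{bounds}, such that the finite
structures embedding into $\sB$ are exactly those into which no bound embeds.
Expanding a finitely bounded homogeneous structure by finitely many first-order
definable relations preserves both properties, so our results also apply to
first-order reducts.

\subsection{Primitive positive constructions}
A \emph{pp-power} of $\sA$ is a structure on some $A^d$ whose relations are
defined in $\sA$ by existentially quantified conjunctions of atomic formulas. We
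say that $\sA$ \emph{pp-constructs} $\PCSP(\sS_1,\sS_2)$ if
$\sS_1\to\sA'\to\sS_2$ for some pp-power $\sA'$ of $\sA$; see~\cite{BOP,BBKO}. The
PCSP is \emph{finite-domain} if $\sS_1$ and $\sS_2$ are finite. It is
\emph{expressible in FPC} if some FPC sentence holds in all finite structures that
map to $\sS_1$ and fails in all finite structures that do not map to $\sS_2$.

\subsection{Counting logic and types}
The \emph{bijective $k$-pebble game} on finite structures $\sX$ and $\sY$ uses $k$
pairs of pebbles. In each round Spoiler picks up a pair, Duplicator names a
bijection $f\colon X\to Y$, and Spoiler puts the pair on some $x$ and $f(x)$.
Duplicator wins if the pebbles always describe a partial isomorphism. She has a
winning strategy exactly if $\sX\equiv_k\sY$~\cite{Hella}. For every FPC sentence
there is a $k$ such that its truth value is invariant under
$\equiv_k$~\cite{Otto}. An \emph{FPC-interpretation} defines a structure on a
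quotient of a set of tuples of elements by FPC formulas without parameters.

Fix $K$ and suppose that $\sX\equiv_K\sY$. Let $\bar a$ and $\bar b$ be tuples of
the same length at most $K$, each taken from one of the two structures, possibly
the same one. They have the same \emph{type}, written $\bar a\equiv\bar b$, if
Duplicator wins the $K$-pebble game starting with pebbles on $\bar a$ and
$\bar b$. This is an equivalence relation. Automorphisms preserve types, and the
following standard properties hold.
\begin{itemize}
\item[(G1)] If $\bar a\equiv\bar b$, then $a_i\mapsto b_i$ is a partial
isomorphism, and $\bar a\circ\iota\equiv\bar b\circ\iota$ whenever these tuples
have length at most $K$.
\item[(G2)] If $\bar a\equiv\bar b$ and the length is less than $K$, then there is
a bijection $f$ between the respective domains with $\bar ax\equiv\bar bf(x)$ for
all $x$.
\end{itemize}

\begin{lemma}\label{lem:basic}
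Let $\sX$ and $\sY$ be finite structures.
\begin{enumerate}
\item\label{it:b1} If there is a twist of order $k$ between them, then
$\sX\equiv_k\sY$.
\item\label{it:b2} If they have $\equiv_{km}$-equivalent $m$-bounded colourings,
then there is a twist of order $k$ between them.
\end{enumerate}
\end{lemma}

\begin{proof}
For~\eqref{it:b1}, Duplicator maintains some $f\in\cF$ extending the pebbled
partial map. When a pair is picked up, she restricts $f$ to the at most $k-1$
fibres that are still pebbled. For each $v\in V$ she chooses an extension
$f_v\in\cF$ to $X_v$, and she plays the union of the maps $f_v|_{X_v}$.

For~\eqref{it:b2}, take the colour classes as fibres. Let $\cF$ consist of the
bijections $f\colon X_U\to Y_U$ with $|U|\leq k$ such that
$\bar x\equiv f(\bar x)$ in the coloured structures, where $\bar x$ enumerates
$X_U$. Now apply (G1) and (G2).
\end{proof}

\section{Wide pairs are twisted}\label{sec:structure}

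This section proves Theorem~\ref{thm:structure}. We first fix a tuple of
parameters such that each further parameter affects only few elements. We then
show that every class that is still large is covered by small clusters which can
be exchanged by automorphisms. The fibres will be these clusters and the remaining
small classes.

Let $\sX\equiv_K\sY$ have $n\geq2$ elements and arity at most $r$. Put
\[
L\coloneqq\lceil n^{1/4}\rceil,\qquad
a\coloneqq r\lceil 2L\log(2L)\rceil+1,\qquad
s\coloneqq1200L^2a .
\]
Then $a\geq L$ and $s=O(r\,n^{3/4}\log n)$. We choose the constant $c$ so that the
hypothesis of the theorem gives
\[
K\geq n^{3/4}\log n+(k+1)s .
\]
This ensures that all tuples below have length at most $K$.

\subsection{Choosing parameters}
For a tuple $\bar p$ over $Y$ of length less than $K$, let
\[
\Phi(\bar p)\coloneqq\sum_{y\in Y}\log\bigl|\{y'\in Y\mid
\bar py'\equiv\bar py\}\bigr| .
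\]
Fix $\bar p$ minimizing $\Phi(\bar p)+L|\bar p|$. Comparison with the empty tuple
shows that $|\bar p|\leq(n\log n)/L\leq n^{3/4}\log n$. Fix $\bar q$ over $X$ with
$\bar q\equiv\bar p$. \emph{From now on, all types are taken over these
parameters}: we tacitly prefix tuples over $Y$ with $\bar p$ and tuples over $X$
with $\bar q$.

For a set $A\subseteq Y$ with $|A|\leq s$, read as a tuple in any fixed order, let
$[y]_A$ be the set of all $y'\in Y$ with $Ay'\equiv Ay$. We call
$[y]\coloneqq[y]_\emptyset$ the \emph{class} of $y$. The set of \emph{exceptional}
elements over $A$ is
\[
\Ex(A)\coloneqq\bigl\{y\in Y\bigm| |[y]_A|\leq\tfrac12|[y]|\bigr\}.
\]
We write $\Ex(x)$ for $\Ex(\{x\})$. The set $\Ex(A)$ grows with $A$, is empty for
$A=\emptyset$, and contains no entry of $\bar p$. By (G2), the type of $Ay$
determines whether $y\in\Ex(A)$. Two elements of one class that both lie outside
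$\Ex(A)$ have the same type over $A$.

Appending $A$ to $\bar p$ increases no summand of $\Phi$, and it decreases the
summand of each exceptional element by at least $1$. By the choice of $\bar p$,
\begin{equation}\label{eq:ex}
|\Ex(A)|\leq L|A|\qquad\text{whenever }|A|\leq s .
\end{equation}
We make the same definitions in $\sX$. By (G2), \eqref{eq:ex} holds there too, and
so do the claims below. Call an element \emph{big} if its class has more than $s$
elements.

\subsection{Exceptions have single causes}
If two parameters were needed to make a big element exceptional, then $2t$
parameters would produce on the order of $t^2$ exceptions. This is ruled out
by~\eqref{eq:ex}.

\begin{claim}\label{cl:trivial}
If $z$ is big, $|A|\leq a$, and $z\in\Ex(A)$, then $z\in\Ex(x)$ for some $x\in A$.
\end{claim}

\begin{claimproof}
We may assume that $A$ is minimal with $z\in\Ex(A)$. Suppose that $|A|\geq2$, and
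write $A=B\cup\{x,y\}$ with distinct $x,y\notin B$. By minimality,
\begin{equation}\label{eq:generic}
|[z]_{B\cup\{x\}}|>s/2\qquad\text{and}\qquad|[z]_{B\cup\{y\}}|>s/2 .
\end{equation}

We first show that $y\notin\Ex(B\cup\{x\})$. Otherwise
$M\coloneqq[y]_{B\cup\{x\}}$ is contained in $\Ex(B\cup\{x\})$, so $|M|\leq La$. By
(G2), each element of $[z]_{B\cup\{x\}}$ lies in $\Ex(B\cup\{x,y'\})$ for some
$y'\in M$. Applying~\eqref{eq:ex} to $B\cup\{x\}\cup M$ gives
$|[z]_{B\cup\{x\}}|\leq L(a+La)<s/2$, contrary to~\eqref{eq:generic}.

Let $\Omega$ be the set of triples over $Y$ that have the same type over $B$ as
$(x,y,z)$. By (G2), a projection of $\Omega$ to some of its coordinates consists
of all tuples of one type over $B$, and all these tuples have equally many
preimages. Call a pair \emph{good} if it lies in the projection to the first two
coordinates. By the previous paragraph, a uniformly random pair from
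$[x]_B\times[y]_B$ is good with probability greater than $1/2$.

Let $t\coloneqq\lceil16\sqrt{La}\,\rceil$, so that $t\geq16L$ and
$256La\leq t^2\leq289La<s/4$. Choose $x_1,\dots,x_t\in[x]_B$ and
$y_1,\dots,y_t\in[y]_B$ independently and uniformly. For every $(i,j)$ such that
$(x_i,y_j)$ is good, independently choose $z_{ij}$ uniformly subject to
$(x_i,y_j,z_{ij})\in\Omega$.

Let $(i,j)\neq(i',j')$. We bound the probability that $z_{ij}$ and $z_{i'j'}$ are
both defined and equal. Suppose that $j\neq j'$. Condition on $x_i$, $x_{i'}$,
$y_j$, $z_{ij}$, and on $(x_{i'},y_{j'})$ being good. Then
$(x_{i'},y_{j'},z_{i'j'})$ is uniform among the triples in $\Omega$ with first
entry $x_{i'}$. By~\eqref{eq:generic}, $z_{i'j'}$ is therefore uniform on a set of
more than $s/2$ elements, and the probability is at most $2/s$. If $j=j'$, then
$i\neq i'$, and we argue in the same way with the first two coordinates exchanged.

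The expected number of distinct elements $z_{ij}$ is thus at least
\[
\frac{t^2}{2}-\binom{t^2}{2}\frac2s\;\geq\;\frac{t^2}2-\frac{t^4}s\;>\;\frac{t^2}4 .
\]
All of them lie in $\Ex(B\cup\{x_1,\dots,x_t,y_1,\dots,y_t\})$. By~\eqref{eq:ex},
this set has at most $L(a+2t)\leq t^2/256+t^2/8<t^2/4$ elements, a contradiction.
\end{claimproof}

\subsection{Clusters}
A \emph{cluster} is a set $\Ex(x)$ with $x$ big. It contains $x$ and has at most
$L$ elements.

\begin{claim}\label{cl:cluster}
For all $x$ and $y$, we have $y\in\Ex(x)$ if and only if $x\in\Ex(y)$. Any two
clusters are equal or disjoint.
\end{claim}

\begin{claimproof}
The number of pairs with the type of $(x,y)$ equals both
$|[x]|\cdot|[y]_{\{x\}}|$ and $|[y]|\cdot|[x]_{\{y\}}|$. This gives the symmetry.

Next we show that
\begin{equation}\label{eq:trans}
\text{if $z$ is big, $z\in\Ex(y)$, and $y\in\Ex(w)$, then $z\in\Ex(w)$.}
\end{equation}
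Indeed, by (G2) every element of $[z]_{\{w\}}$ lies in $\Ex(y')$ for some
$y'\in\Ex(w)$. Hence $|[z]_{\{w\}}|\leq L^2\leq s/2$.

Now let $x$ and $x'$ be big, and let $y\in\Ex(x)\cap\Ex(x')$. Then $x\in\Ex(y)$,
so $x\in\Ex(x')$ by~\eqref{eq:trans}. For any $w\in\Ex(x')$ we have $x'\in\Ex(w)$,
hence $x\in\Ex(w)$ by~\eqref{eq:trans}, and hence $w\in\Ex(x)$. So
$\Ex(x')\subseteq\Ex(x)$, and the other inclusion is symmetric.
\end{claimproof}

\begin{claim}\label{cl:swap}
Let $x$ and $x'$ be big elements of the same class of $\sY$ whose clusters $F$ and
$F'$ are distinct. Then some automorphism of $\sY$ exchanges $F$ and $F'$ and
fixes all other elements.
\end{claim}

\begin{claimproof}
Let $\bar u$ enumerate $F\cup F'$, and let $O\coloneqq Y\setminus(F\cup F')$. For
$A\subseteq O$ with $|A|\leq a+r$, let $G_A$ be the set of permutations $g$ of
$F\cup F'$ with $A\bar u\equiv Ag(\bar u)$. By (G1), $G_A$ is a group, and it can
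only shrink when $A$ grows.

Start with $A=\emptyset$. As long as adding at most $r$ elements of $O$ makes
$G_A$ smaller, add them. Each step at least halves the group, so there are at most
$\log((2L)!)\leq2L\log(2L)$ steps. We end with $|A|\leq a-1$ and
$G_A=G_{A\cup A'}$ for all $A'\subseteq O$ with $|A'|\leq r$. Every $g\in G_A$,
extended by the identity on $O$, is then a partial isomorphism on each set
$F\cup F'\cup A'$. As the arity is at most $r$, it is an automorphism.

It remains to find $g\in G_A$ exchanging $F$ and $F'$. No element of $A\cup\{x'\}$
lies in $F=\Ex(x)$. Claims~\ref{cl:trivial} and~\ref{cl:cluster} therefore give
$x\notin\Ex(A\cup\{x'\})$. Likewise, $x'\notin\Ex(A\cup\{x\})$. In particular
$x,x'\notin\Ex(A)$, so $Ax\equiv Ax'$. By (G2) there is $w$ with
$Axx'\equiv Ax'w$. Both $w$ and $x$ lie in $[x]\setminus\Ex(A\cup\{x'\})$, so
$Ax'w\equiv Ax'x$. Thus $Axx'\equiv Ax'x$.

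By (G2) again, $Axx'\bar u\equiv Ax'x\bar u'$ for some $\bar u'$. Entries of
$\bar u$ in $\Ex(x)$ correspond to entries of $\bar u'$ in $\Ex(x')$, and vice
versa. So $\bar u\mapsto\bar u'$ is the required permutation.
\end{claimproof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Call two clusters, each in $\sX$ or in $\sY$, \emph{similar} if they contain big
elements of the same type. By (G2), similar clusters contain equally many elements
of each type. Hence similarity is an equivalence relation. Each type is realized
equally often in $\sX$ and in $\sY$, and distinct clusters are disjoint. So each
similarity class has equally many clusters in the two structures. Match the
clusters of $\sX$ bijectively with similar clusters of $\sY$, in any way.

Whether an element lies in some cluster depends only on its type. The elements
outside all clusters thus form a union of classes, each of size at most $s$. Match
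these classes of $\sX$ and $\sY$ by type. The matched clusters and classes are our
fibres $X_v$ and $Y_v$; each has at most $s$ elements.

Let $\cF$ consist of the fibre-preserving bijections $f\colon X_U\to Y_U$ with
$|U|\leq k$ such that $\bar x\equiv f(\bar x)$ for an enumeration $\bar x$ of
$X_U$. By (G1), these are local isomorphisms and $\cF$ is closed under
restriction. It contains the empty map.

Let $f\in\cF$ be over $U$ with $|U|<k$, and let $v\notin U$. By (G2), $f$ extends
to a type-preserving injection $g$ on $X_U\cup X_v$. If $X_v$ is one of the
remaining classes, then $g(X_v)=Y_v$. If $X_v=\Ex(x)$ is a cluster, then
$g(X_v)=\Ex(g(x))$ is a cluster similar to $Y_v$, and both are disjoint from
$Y_U$. Should they differ, we compose $g$ with the automorphism from
Claim~\ref{cl:swap} that exchanges them. It fixes $\bar p$ and $Y_U$ pointwise. In
all cases we obtain an extension of $f$ in $\cF$.
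\end{proof}

\section{Amplifying strategies}\label{sec:amplify}

Local isomorphisms over a common index set can be combined by the operation
$(f,g,h)\mapsto f\circ g^{-1}\circ h$. In this section we only use that it is a
Maltsev operation.

Let $Z$ be a finite simple graph; we denote a graph and its vertex set by the same
letter. Suppose that each vertex $v$ carries a finite non-empty set $D_v$ with a
ternary operation $\mu$ satisfying $\mu(a,b,b)=\mu(b,b,a)=a$. A \emph{position} is
a partial function $\alpha$ on $Z$ with $\alpha(v)\in D_v$, and $|\alpha|$ is the
size of its domain. We apply $\mu$ pointwise to positions with the same domain. A
\emph{$k$-strategy} is a non-empty set of positions of size at most $k$ that is
closed under restrictions and under $\mu$, and in which every position of size
less than $k$ extends to any given vertex.

A \emph{picture} over $Z$ is a finite simple graph $P$ with a vertex-surjective
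homomorphism $p\colon P\to Z$. Its vertices carry the sets
$D_x\coloneqq D_{p(x)}$. Let $\cB$ be a strategy on $Z$. A position $\alpha$ on $P$
\emph{respects} $\cB$ if
\[
\{p(x)\mapsto\alpha(x),\ p(x')\mapsto\alpha(x')\}\in\cB
\qquad\text{for every edge $xx'$ within }\dom\alpha .
\]
The picture is \emph{$\ell$-faithful} if for every $\chi\colon P\to[\ell]$ there is
$\bar\chi\colon Z\to[\ell]$ such that each vertex of $Z$ has a preimage vertex, and
each edge of $Z$ has a preimage edge, on which $\chi=\bar\chi\circ p$.

\begin{proposition}\label{prop:amplify}
Let $\cB$ be a $4$-strategy on $Z$. For all $k,\ell\geq1$, there is an
$\ell$-faithful picture over $Z$ with a $k$-strategy whose positions respect $\cB$.
\end{proposition}

We will show how to pass from a $\kappa$-strategy to a $(2\kappa-3)$-strategy, and
then iterate. Until further notice, $\cB$ is a $\kappa$-strategy on $Z$ with
$\kappa\geq4$.

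\subsection{Towers}
The construction needs strategies in which all vertices over some $v\in Z$ are
forced to take the same value. We can afford to force few such values, so each of
them has to be paid for with two pebbles.

A \emph{pin} is a position $\pi\in\cB$ with $|\pi|\leq\kappa-2$. Its \emph{budget}
is the odd number
\[
m(\pi)\coloneqq2\kappa-3-2|\pi|\geq1 .
\]
For $\pi\in\cB$ and a vertex $x$ of a picture, a value $a\in D_x$ is
\emph{$\pi$-admissible} if $\pi\cup\{p(x)\mapsto a\}$ is a function belonging to
$\cB$. Such values exist if $|\pi|<\kappa$. They are closed under $\mu$, and they
remain admissible when $\pi$ is restricted.

A \emph{tower} on a picture $P$ assigns to each pin $\pi$ a set $\cS_\pi$ of
positions on $P$ respecting $\cB$, closed under restrictions and under $\mu$, such
that the following hold for all pins $\pi\subseteq\rho$.
\begin{itemize}
\item[(T1)] Positions in $\cS_\pi$ have size at most $m(\pi)$ and only
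$\pi$-admissible values. Every position of size at most $1$ with only
$\pi$-admissible values is in $\cS_\pi$.
\item[(T2)] $\cS_\rho\subseteq\cS_\pi$.
\item[(T3)] If $\alpha\in\cS_\rho$, $|\alpha|<m(\pi)$, and $x\in P$, then $\alpha$
extends to a position in $\cS_\pi$ on $\dom\alpha\cup\{x\}$ whose value at $x$ is
$\rho$-admissible.
\end{itemize}
The case $\pi=\rho$ of (T3) shows that $\cS_\pi$ is an $m(\pi)$-strategy. In
particular, $\cS_\emptyset$ is a $(2\kappa-3)$-strategy.

\subsection{The amalgamation step}
Let $P$ be a picture, $y\in Z$, and $N\geq1$. The set $H\coloneqq p^{-1}(y)$ is
non-empty and independent. A \emph{line} is a word $\Lambda\in(H\cup\{*\})^N$ with
at least one $*$. For $h\in H$, let $\Lambda(h)\in H^N$ be obtained by replacing
every $*$ with $h$.

The picture $Q=Q(P,y,N)$ consists of the \emph{words} in $H^N$, which lie over
$y$, and of a set $P_\Lambda\coloneqq\{\Lambda\}\times(P\setminus H)$ for each line
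$\Lambda$, where $(\Lambda,x)$ lies over $p(x)$. Define $e_\Lambda\colon P\to Q$ by
$e_\Lambda(h)=\Lambda(h)$ for $h\in H$ and $e_\Lambda(x)=(\Lambda,x)$ otherwise. The
edges of $Q$ are the images of the edges of $P$ under the maps $e_\Lambda$.

\begin{lemma}\label{lem:step}
If $P$ has a tower, then so does $Q$.
\end{lemma}

\begin{proof}
Let $(\cS_\pi)$ be a tower on $P$. If $a\in D_y$ is $\pi$-admissible, we write
$\pi+a$ for $\pi\cup\{y\mapsto a\}$. If $m(\pi)\geq3$, then $\pi+a$ is a pin with
$m(\pi+a)\geq m(\pi)-2$. The only $(\pi+a)$-admissible value at a vertex over $y$
is $a$.

A line $\Lambda$ is \emph{active} at $i\in[N]$ if $\Lambda_i=*$, and
\emph{passive} otherwise. A vertex of $Q$ is \emph{visible} at $i$ if it is a word
or belongs to $P_\Lambda$ for a line active at $i$. Define
$\varphi_i\colon Q\to P$ by
\[
\varphi_i(w)\coloneqq w_i\ \text{ for }w\in H^N,\qquad
\varphi_i(\Lambda,x)\coloneqq
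\begin{cases}x&\text{if $\Lambda$ is active at $i$,}\\
\Lambda_i&\text{otherwise.}\end{cases}
\]
For a position $\alpha$ on $Q$, let $\alpha_\Lambda$ be its restriction to
$P_\Lambda$. We identify positions on $P_\Lambda$ with positions on $P\setminus H$.

\smallskip\noindent\emph{Two kinds of positions.}
Let $\pi$ be a pin, and let $\alpha$ be a position on $Q$ with
$|\alpha|\leq m(\pi)$. An \emph{$i$-witness} of $\alpha$ for $\pi$ is a position
$\sigma\in\cS_\pi$, defined at least on $\varphi_i(\dom\alpha)$, such that
\begin{itemize}
\item[(E1)] $\alpha(u)=\sigma(\varphi_i(u))$ for each $u\in\dom\alpha$ visible at
$i$;
\item[(E2)] if $\Lambda$ is passive at $i$ and $\alpha_\Lambda\neq\emptyset$, then
$|\alpha_\Lambda|\leq m(\pi)-2$ and
$\alpha_\Lambda\in\cS_{\pi+\sigma(\Lambda_i)}$.
\end{itemize}
We call $\alpha$ \emph{elementary} for $\pi$ if it has an $i$-witness for some $i$.

We call $\alpha$ \emph{patched} for $\pi$ if $m(\pi)\geq3$ and there are a line
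$\Lambda$, a coordinate $j$ at which $\Lambda$ is passive, a vertex
$u\notin P_\Lambda$, and values $a,b,b'$ such that
\begin{itemize}
\item[(P1)] $\alpha=\alpha_\Lambda\cup\{u\mapsto b\}$;
\item[(P2)] $\alpha'\coloneqq\alpha_\Lambda\cup\{u\mapsto b'\}$ is elementary for
$\pi$;
\item[(P3)] each of $\{u\mapsto b\}$ and $\{u\mapsto b'\}$ has a $j$-witness for
$\pi$ that sends $\Lambda_j$ to $a$.
\end{itemize}
Suppose that in this situation $|\alpha_\Lambda|\leq m(\pi)-2$. Then there is
$\gamma\in\cS_{\pi+a}$ with the same domain as $\alpha_\Lambda$, and
\begin{equation}\label{eq:maltsev}
\alpha=\mu\bigl(\alpha',\ \gamma\cup\{u\mapsto b'\},\ \gamma\cup\{u\mapsto b\}\bigr).
\end{equation}
All three arguments are elementary for $\pi$, by (P2) and (P3).

Let $\cS'_\pi$ be the closure under $\mu$ of the positions that are elementary or
patched for $\pi$. We show that $(\cS'_\pi)$ is a tower on $Q$.

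\begin{claim}\label{cl:easy}
Each $\cS'_\pi$ is closed under restrictions, its members respect $\cB$, and (T1)
and (T2) hold.
\end{claim}

\begin{claimproof}
Restrictions commute with $\mu$, and respecting $\cB$ and admissibility are
preserved by $\mu$. So it suffices to consider the generating positions.

A restriction of an elementary position is elementary, and a restriction of a
patched position is patched or elementary. By (T2) for $P$, a position that is
elementary or patched for $\rho$ is so for every $\pi\subseteq\rho$. By (T1) for
$P$, all values of these positions are admissible. Every vertex is visible at some
coordinate, so every admissible position of size at most $1$ is elementary.

Let $\alpha$ have an $i$-witness $\sigma$, and consider an edge within
$\dom\alpha$ that comes from $e_\Lambda$. If $\Lambda$ is active at $i$, then
$\varphi_i\circ e_\Lambda$ is the identity, and we use that $\sigma$ respects
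$\cB$. Suppose that $\Lambda$ is passive at $i$, and put
$a\coloneqq\sigma(\Lambda_i)$. If both ends lie in $P_\Lambda$, we use that
$\alpha_\Lambda$ respects $\cB$. Otherwise one end is a word $\Lambda(h)$, whose
value is $a$, and the other end has a $(\pi+a)$-admissible value. This pair
belongs to $\cB$.

For a patched position, each edge within its domain lies in $P_\Lambda$ or
contains $u$. In the first case we use (P2). In the second case we restrict to the
two ends of the edge and apply~\eqref{eq:maltsev}.
\end{claimproof}

It remains to prove (T3). Let $\pi\subseteq\rho$, let $\alpha\in\cS'_\rho$ with
$|\alpha|<m(\pi)$, and let $z\in Q$. By Claim~\ref{cl:easy}, we may assume that
$z\notin\dom\alpha$ and $\alpha\neq\emptyset$; hence $m(\pi)\geq3$. As admissible
values are closed under $\mu$, we may also assume that $\alpha$ is elementary or
patched for $\rho$.

\smallskip\noindent\emph{Case 1: $\alpha$ has a $j$-witness $\sigma$ for $\rho$,
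and $z$ does not lie in a set $P_\Lambda$ with $\Lambda$ passive at $j$ and
$|\alpha_\Lambda|=m(\pi)-2$.}
The second condition is automatic if $\pi\neq\rho$. Restricting $\sigma$ if
necessary, we may assume that $|\sigma|<m(\pi)$. We find an extension of $\alpha$
that has a $j$-witness for $\pi$ extending $\sigma$. By (T2), the conditions in
(E2) for lines not involving $z$ carry over from $\rho$ to $\pi$.

Suppose that $z\in P_\Lambda$, where $\Lambda$ is passive at $j$ and
$\alpha_\Lambda\neq\emptyset$. Put $a\coloneqq\sigma(\Lambda_j)$. Then
$|\alpha_\Lambda|<m(\pi)-2\leq m(\pi+a)$, and we extend $\alpha_\Lambda$ by (T3)
for $\pi+a\subseteq\rho+a$.

Otherwise, use (T3) to extend $\sigma$ within $\cS_\pi$ to $\varphi_j(z)$, with a
$\rho$-admissible value $a$. If $z$ is visible at $j$, give it the value $a$. If
not, then $\varphi_j(z)\in H$ and $|\rho+a|<\kappa$. Give $z$ any
$(\rho+a)$-admissible value. Condition (E2) for the line of $z$ follows from (T1)
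for $\pi+a$.

\smallskip\noindent\emph{Case 2: $\alpha$ has a $j$-witness $\sigma$ for $\rho$,
and $z=(\Lambda,x)$ with $\Lambda$ passive at $j$ and
$|\alpha_\Lambda|=m(\pi)-2$.}
Then $\pi=\rho$, and $\dom\alpha$ has at most one element outside $P_\Lambda$. Put
$a\coloneqq\sigma(\Lambda_j)$, so that $\alpha_\Lambda\in\cS_{\pi+a}$. We switch to
a coordinate $i$ at which $\Lambda$ is active. If $\alpha=\alpha_\Lambda$, extend
it to $x$ within $\cS_\pi$; the result has an $i$-witness. So suppose that
$\alpha=\alpha_\Lambda\cup\{u\mapsto b\}$ with $u\notin P_\Lambda$.

By (T3) for $\pi\subseteq\pi+a$, we can extend $\alpha_\Lambda$ within $\cS_\pi$ to
$\varphi_i(u)$, with a $(\pi+a)$-admissible value. The result has size less than
$m(\pi)$, so it extends further to some $\sigma'\in\cS_\pi$ defined at $x$. If $u$
is visible at $i$, put $b'\coloneqq\sigma'(\varphi_i(u))$. Otherwise
$\sigma'(\varphi_i(u))=a$, and we let $b'$ be any $(\pi+a)$-admissible value at
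$u$. In both cases $b'$ is $(\pi+a)$-admissible, and $\sigma'$ is an $i$-witness of
\[
\alpha_\Lambda\cup\{z\mapsto\sigma'(x),\ u\mapsto b'\}.
\]

We claim that $\alpha\cup\{z\mapsto\sigma'(x)\}$ is patched. Only (P3) is left to
check. For $\{u\mapsto b\}$ we can use $\sigma$. For $\{u\mapsto b'\}$, assign to
$\varphi_j(u)$ the value $b'$ if $u$ is visible at $j$, and the value $a$
otherwise. This position of size $1$ lies in $\cS_{\pi+a}$ by (T1). By (T3) it
extends within $\cS_\pi$ to $\Lambda_j$ with a $(\pi+a)$-admissible value, that is,
with the value $a$. This is the required $j$-witness.

\smallskip\noindent\emph{Case 3: $\alpha$ is patched for $\rho$, with data
$\Lambda,j,u,a,b,b'$.}
If $\pi=\rho$, then $|\alpha_\Lambda|\leq m(\pi)-2$, and~\eqref{eq:maltsev} reduces
the statement to Cases~1 and~2. So let $\pi\neq\rho$. Then
$|\alpha_\Lambda|\leq m(\rho)-1\leq m(\pi)-3$. By Case~1, the position $\alpha'$
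from (P2) has an extension $\alpha'\cup\{z\mapsto c\}$ that is elementary for
$\pi$, with $c$ being $\rho$-admissible. If $z\in P_\Lambda$, then
$\alpha\cup\{z\mapsto c\}$ is patched for $\pi$, and we are done.

Suppose that $z\notin P_\Lambda$. Restrict the two witnesses in (P3) to
$\{\Lambda_j,\varphi_j(u)\}$ and apply Case~1 to them. We obtain $\rho$-admissible
values $c_1,c_2$ such that $\{u\mapsto b',z\mapsto c_1\}$ and
$\{u\mapsto b,z\mapsto c_2\}$ have $j$-witnesses for $\pi$ sending $\Lambda_j$ to
$a$. Choose $\gamma\in\cS_{\pi+a}$ with the same domain as $\alpha_\Lambda$. The
three arguments of
\[
\mu\bigl(\alpha'\cup\{z\mapsto c\},\ \gamma\cup\{u\mapsto b',z\mapsto c_1\},\
\gamma\cup\{u\mapsto b,z\mapsto c_2\}\bigr)
\]
are elementary for $\pi$. The result extends $\alpha$, and its value
$\mu(c,c_1,c_2)$ at $z$ is $\rho$-admissible.
\end{proof}

\subsection{The partite construction}
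We use the Hales--Jewett theorem~\cite{HJ}: for every finite non-empty set $H$ and
every $\ell$, there is $N$ such that each colouring of $H^N$ with $\ell$ colours is
constant on $\{\Lambda(h)\mid h\in H\}$ for some line $\Lambda$.

\begin{proof}[Proof of Proposition~\ref{prop:amplify}]
Let $\cB$ be a $\kappa$-strategy with $\kappa\geq4$. Let $P_0$ be the disjoint
union of one copy of each vertex and one copy of each edge of $Z$. For a pin
$\pi$, let $\cS_\pi$ consist of the positions $\alpha$ on $P_0$ with
$|\alpha|\leq m(\pi)$ such that, for every component $C$ of $P_0$,
\[
\pi\cup\{p(x)\mapsto\alpha(x)\mid x\in C\cap\dom\alpha\}
\]
is a function in $\cB$. This is a tower. For (T3), note that $|\rho|+2\leq\kappa$
for every pin $\rho$, so we can use the extension property of $\cB$ in the
component of the new vertex.

Enumerate $Z$ as $y_1,\dots,y_q$. Put $P_t\coloneqq Q(P_{t-1},y_t,N_t)$, where
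$N_t$ is given by the Hales--Jewett theorem for $\ell$ colours and the set of
vertices of $P_{t-1}$ over $y_t$. By Lemma~\ref{lem:step}, $P_q$ has a tower, and
hence a $(2\kappa-3)$-strategy respecting $\cB$.

Let $\chi\colon P_q\to[\ell]$. For some line $\Lambda$, the colouring
$\chi\circ e_\Lambda$ of $P_{q-1}$ is constant over $y_q$. Continuing downwards, we
find a homomorphism $e\colon P_0\to P_q$ that commutes with the projections to $Z$
and such that $\chi\circ e$ is constant over each $y_t$. Let $\bar\chi(y_t)$ be
this constant. The images of the components of $P_0$ show that $P_q$ is
$\ell$-faithful.

Finally, $2\kappa-3>\kappa$, and we may repeat the construction with $P_q$ and its
strategy in place of $Z$ and $\cB$. An $\ell$-faithful picture over $P_q$ is
$\ell$-faithful over $Z$, and a position respecting the strategy on $P_q$ respects
$\cB$. After finitely many rounds we have a $k'$-strategy with $k'\geq k$. Its
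positions of size at most $k$ form a $k$-strategy.
\end{proof}

\section{From twists to finite PCSPs}\label{sec:pcsp}

Throughout this section, $\sA$, $\sB$, and $d$ are as in Theorem~\ref{thm:twist}.

\subsection{The template}
For a structure $\sX$ in the signature of $\sA$, let $\pw\sX$ be the structure on
$X^d$ with the relations
\begin{align*}
R_\iota&\coloneqq\{\bar x\mid\bar x\circ\iota\in R^\sX\}
&&\text{for each symbol $R$, of arity $j$, and }\iota\colon[j]\to[d],\\
M_\iota&\coloneqq\{(\bar x,\bar x\circ\iota)\mid\bar x\in X^d\}
&&\text{for each }\iota\colon[d]\to[d].
\end{align*}
This is a variant of the full power used in~\cite{PRSSW}. Let $\sT$ be the quotient
of $\pw\sA$ by the orbits of $\Aut(\sB)$, which is finite. For every finite
substructure $\sS$ of $\sA$ we have $\pw\sS\to\pw\sA\to\sT$. Hence $\sA$
pp-constructs $\PCSP(\pw\sS,\sT)$.

The next lemma is the soundness of the orbit reduction~\cite{BM}. We include the
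short argument for our signature.

\begin{lemma}\label{lem:orbit}
If $\sY$ is finite and $\pw\sY\to\sT$, then $\sY\to\sA$.
\end{lemma}

\begin{proof}
Let $h\colon\pw\sY\to\sT$. Then $h(\bar y\circ\iota)=h(\bar y)\circ\iota$ for all
$\iota\colon[d]\to[d]$. So whether an atomic formula of $\sB$, equality included,
holds of some entries of the orbit $h(\bar y)$ depends only on the corresponding
entries of $\bar y$. This defines on $Y$ an interpretation of every symbol of
$\sB$, and a relation $\sim$ corresponding to equality. As $d\geq3$, the relation
$\sim$ is an equivalence. As all arities are less than $d$, the relations are
invariant under replacing one entry by an equivalent one.

Each substructure of the quotient with at most $d$ elements embeds into $\sB$, by
way of a tuple in the corresponding orbit. Thus no bound embeds into the quotient,
and the quotient embeds into $\sB$. The resulting map $Y\to A$ is a homomorphism
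because $h$ preserves the relations $R_\iota$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:twist}]
Let $(\sX,\sY)$ be a fooling pair with a twist $\cF$ of order $4d$ and index set
$V$. Let $\sS$ be a finite substructure of $\sA$ with $\sX\to\sS$. For every $k$,
we construct structures $\sX'\equiv_k\sY'$ with $\sX'\to\pw\sS$ and
$\sY'\not\to\sT$. This shows that $\PCSP(\pw\sS,\sT)$ is inexpressible in FPC.

The operation $\mu(f,g,h)\coloneqq f\circ g^{-1}\circ h$ on local isomorphisms over
a common index set commutes with restriction. Closing $\cF$ under $\mu$ therefore
preserves both conditions of Definition~\ref{def:twist}, and we assume that $\cF$
is closed.

Let $Z$ be the graph on the non-empty sets $U\subseteq V$ with $|U|\leq d$, in
which two sets are adjacent if one properly contains the other. Let $D_U$ be the
set of members of $\cF$ over $U$. Let $\cB$ consist of the positions
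\[
\{U_1\mapsto f|_{X_{U_1}},\dots,U_j\mapsto f|_{X_{U_j}}\},
\qquad j\leq4,\quad f\in\cF\text{ over }U_1\cup\dots\cup U_j .
\]
Since the twist has order $4d$, this is a $4$-strategy. Let
$\ell\coloneqq(|T|+1)^{|Y|^d}$, the number of partial maps from $Y^d$ to $T$.
Proposition~\ref{prop:amplify} yields an $\ell$-faithful picture $p\colon P\to Z$
with a $k$-strategy $\cS$ respecting $\cB$.

The elements of $\sX'$ are the pairs $(g,\bar x)$ with $g\in P$ and
$\bar x\in(X_{p(g)})^d$. Such a pair belongs to $R_\iota$ if
$\bar x\circ\iota\in R^\sX$. The relation $M_\iota$ holds from $(g,\bar x)$ to
$(g',\bar x')$ if $g$ and $g'$ are equal or adjacent and
$\bar x'=\bar x\circ\iota$. Define $\sY'$ from $\sY$ in the same way. Dropping the
first entry gives $\sX'\to\pw\sX\to\pw\sS$.

\begin{claim}
$\sX'\equiv_k\sY'$.
\end{claim}

\begin{claimproof}
Partition both structures into fibres according to the first entry. A position
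$\alpha\in\cS$ induces the bijection $(g,\bar x)\mapsto(g,\alpha(g)(\bar x))$
between the fibres over $\dom\alpha$. It preserves and reflects the unary
relations because each $\alpha(g)$ is an isomorphism. If $g$ and $g'$ are equal or
adjacent, then $\alpha(g)$ and $\alpha(g')$ are restrictions of a single injection,
since $\alpha$ respects $\cB$. So the relations $M_\iota$ are preserved and
reflected as well. These maps form a twist of order $k$, and
Lemma~\ref{lem:basic}\eqref{it:b1} applies.
\end{claimproof}

\begin{claim}
$\sY'\not\to\sT$.
\end{claim}

\begin{claimproof}
Suppose that $h\colon\sY'\to\sT$. Colour each $g\in P$ with the partial map
$h(g,\cdot)$ from $Y^d$ to $T$. Faithfulness assigns a colour $h_U$ to each
$U\in Z$. As $U$ has a preimage of this colour, $h_U$ is a homomorphism to $\sT$
from the substructure of $\pw\sY$ on $(Y_U)^d$.

If $U'\subsetneq U$, then the edge $U'U$ has a preimage with the colours $h_{U'}$
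and $h_U$. The relation $M_{\mathrm{id}}$ is equality in $\sT$, so $h_U$ extends
$h_{U'}$. Every $\bar y\in Y^d$ has a least $U\in Z$ with $\bar y\in(Y_U)^d$. Hence
the union of the maps $h_U$ is a function on $Y^d$. Each tuple in a relation of
$\pw\sY$ lies within some $(Y_U)^d$, so this function is a homomorphism to $\sT$.
Lemma~\ref{lem:orbit} gives $\sY\to\sA$, a contradiction.
\end{claimproof}

The template $(\pw\sS,\sT)$ does not depend on $k$, so the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c$ be the constant of Theorem~\ref{thm:structure} for arity $d$ and order
$4d$. If the counting width of $\CSP(\sA)$ is not $O(n^{3/4}\log n)$, then for some
$n\geq2$ there is a fooling pair of $n$-element structures with $\sX\equiv_K\sY$
and $K\geq c\,n^{3/4}\log n$. By Theorem~\ref{thm:structure}, this pair admits a
twist of order $4d$. Now apply Theorem~\ref{thm:twist}.
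\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:usual}]
Item~\ref{it:colour} follows from Lemma~\ref{lem:basic}\eqref{it:b2} and
Theorem~\ref{thm:twist}.

For item~\ref{it:red}, we use the systems of equations built on cubic graphs of
large treewidth in~\cite{ABD,CFI}. There is an $m$ depending only on $p$ such that,
for every $K$, they give a solvable and an unsolvable system with
$\equiv_K$-equivalent $m$-bounded colourings. Apply the interpretation, say of
dimension $t$, to both systems. The result is a fooling pair for $\sA$.

Colour each new element with the set of colour tuples of its representatives. This
colouring is $m^t$-bounded. The new relations, the new equality, and the new
colours are definable in counting logic with a number of variables independent of
$K$. Hence the new coloured structures are $\equiv_{4dm^t}$-equivalent once $K$ is
large enough~\cite{Otto}, and item~\ref{it:colour} applies.
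\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

Within the scope of the Bodirsky--Pinsker conjecture, a lower bound against FPC
transfers to a finite PCSP if it is quantitatively strong or if it is obtained by
twisting. We close with the role of the hypotheses.

\subsection{Finite boundedness is needed}
Homogeneity in a finite signature does not suffice for Theorem~\ref{thm:main}. The
following example is modelled on Henson's digraphs~\cite{Henson}.

\begin{example}
Consider the finite structures consisting of a loopless undirected graph $E$ and a
system of three-variable equations modulo $2$ on its vertices, such that the
equations inside each $E$-clique are solvable. This class is closed under free
amalgamation. Let $\sA$ be its Fra\"iss\'e limit. On instances in which $E$ is
complete, $\CSP(\sA)$ is solvability of linear equations, so its counting width is
linear.

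Let $\sS$ be a finite substructure of $\sA$, and read $E$ symmetrically in
instances. Then $\PCSP(\sS,\sA)$ is solved by a first-order sentence: reject if
there is an $E$-loop, an $E$-clique with $|S|+1$ elements, or a smaller $E$-clique
whose equations are unsolvable. Every finite-domain PCSP pp-constructed by $\sA$
has a gadget reduction to such a problem, and is therefore expressible in FPC.
\end{example}

\subsection{What remains}
Our results leave open the templates whose CSP is inexpressible in FPC but which
have no fooling pair with a twist of order $4d$. Any such CSP has counting width
$O(n^{3/4}\log n)$. We know of no example. Positive answers to both of the
following questions would settle the Main Question in full.

\begin{openquestion}
Let $\sA$ be a reduct of a finitely bounded homogeneous structure whose CSP has
unbounded counting width. Does $\sA$ have fooling pairs with twists of every order?
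\end{openquestion}

\begin{openquestion}
Let $\sA$ be a reduct of a finitely bounded homogeneous structure whose CSP has
bounded counting width. Is $\CSP(\sA)$ expressible in FPC?
\end{openquestion}

By Theorem~\ref{thm:structure}, the first answer is positive if the gap between
bounded and linear counting width extends from finite templates to the whole scope.

\end{document}
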